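# Between Stratum Averaging and the Hájek Estimator: Minimax and Adaptive Rates for Cluster Trials with Bounded Within-Stratum Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In stratified cluster randomized trials with unequal cluster sizes, an average of within-stratum contrasts can be inconsistent for the size-weighted sample average treatment effect. The Hájek estimator corrects this, but it readmits the between-stratum variation that stratification was meant to remove. We determine how far any estimator can avoid both problems.

Suppose that assignment probabilities are bounded away from zero and one, that potential outcomes lie within $H$ of a stratum-by-arm level, and that the levels of stratum $b$ lie within $a_b$ of arm-wide centers. For any number of strata, any stratum and cluster sizes, and every $(a,H)$, we find the design-based minimax error up to constants depending only on the assignment bound. The levels matter only in strata that have unequal cluster sizes and a single treated or control cluster. A winsorized estimator attains the bound using $H$ but not $a$. In paired trials its worst-case error can be polynomially smaller than those of both standard estimators, even with bounded outcomes.

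We also find, for each such design, the order of the extra factor that must be paid when $H$ is unknown. It is $\sqrt{\log\log\Gamma}$ at a fixed high confidence level and $\Gamma$ in root mean squared error, where $\Gamma$ is a measure of size imbalance computed from the design.

*Keywords:* adaptive estimation, finite population, matched pairs, minimax lower bound, winsorization

## 1 Introduction

Investigators pair or finely stratify clusters so that differences between strata do not enter the treatment comparison. When cluster sizes differ within strata, that protection comes at a cost. Wang and Hansen (2024) show that in paired trials the estimator of Imai, King and Nall (2009), abbreviated IKN, and the fixed effects estimator have a persistent bias for the sample average treatment effect (SATE) if sizes and effects covary. They recommend the Hájek estimator and develop design-based inference for it.

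The Hájek estimator compares outcomes across strata, so its variance grows with the spread of the stratum levels. That spread is large in the very trials where stratification has worked well. Existing analyses describe this trade-off for particular estimators. They leave open whether a better estimator could remove it, and whether the data can say how it should be struck.

In this paper we answer both questions over all estimators and in finite samples. We assume overlap in the assignment probabilities, a bound $H$ on the distance of outcomes from their stratum-by-arm level, and a bound $a_b$ on the distance of the levels of stratum $b$ from arm-wide centers. Let $n_{\rm eff}$ be Kish's effective sample size, and let $d_b$ be the total absolute deviation of cluster sizes within stratum $b$, as a share of total size. The minimax root mean squared error has order

$$
\frac{H}{\sqrt{n_{\rm eff}}}+\min_{\mathcal A}\Bigg\{\Big(\sum_{b\in\mathcal A}d_b^2a_b^2\Big)^{1/2}+H\sum_{b\notin\mathcal A}d_b\Bigg\}.
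\tag{1}
$$

Both sums are restricted to strata with a single treated or a single control cluster. Each such stratum must either be pooled with the others, which costs variance, or be analyzed on its own, which costs bias. No estimator does substantially better than the best division into these two kinds.

One estimator attains (1) for all vectors $a$ at once, given $H$. Without $H$ an additional factor is unavoidable, and we determine its order for every design with overlap. At a fixed high confidence level the factor is at most an iterated logarithm in $n_{\rm eff}$. In mean squared error, no estimator has a worst-case factor of smaller order than that of stratum averaging. These results delimit Wang and Hansen's suggestion that the bias can be diagnosed by comparing the IKN and Hájek estimates.

## 2 Background, notation, and framework

### 2.1 Related work

Mann, Sales and Gagnon-Bartsch (2024) are closest in subject. They write the IKN and Hájek estimators for paired trials as Horvitz–Thompson estimators with different imputations of the pair level, and discuss the resulting bias–variance trade-off. Our estimator starts from that representation. Middleton and Aronow (2015) give unbiased size-adjusted estimators. Bai, Liu, Shaikh and Tabord-Meehan (2024) show that the Hájek estimator is efficient in a superpopulation model where pairs are matched ever more closely on covariates and size, so that the size gaps in (1) vanish. Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain exact design-based minimax risks for equally weighted units with outcomes in a known interval.

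A second strand trades bias against variance under a bound on treatment effects or their heterogeneity. Building on Donoho (1994), de Chaisemartin (2021) and Kwon and Sun (2025) derive optimal linear estimators. The rate (1) has the same form as de Chaisemartin's minimax-linear risk if each $a_b$ is read as a known standard deviation. Here outcomes are fixed, the lower bounds cover nonlinear estimators, and the $a_b$ are arbitrary and unknown, with one observation per relevant cell.

Several of our tools are borrowed. Choosing a truncation level from a censored second moment appears in tuning-free Huber estimation (Wang, Zheng, Zhou and Zhou, 2021). Adaptation by intersecting intervals is due to Lepski (1990) and Goldenshluger and Nemirovski (1997). Logarithmic costs of adaptation in Gaussian problems are studied by Brown and Low (1996) and Armstrong, Kline and Sun (2025). An iterated logarithm arises from mixing over scales in Spokoiny (1996).

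### 2.2 Notation and assumptions

There are $n$ clusters in $B$ strata. Cluster $i$ has a known weight $w_i>0$, usually its size, and fixed potential outcomes $y_{i1}$ and $y_{i0}$. Independently across strata, a simple random sample of $n_{b1}$ of the $n_b$ clusters in stratum $b$ is treated, and the other $n_{b0}$ are controls. Write $W_b=\sum_{i\in b}w_i$, $\bar w_b=W_b/n_b$, $W=\sum_bW_b$ and $n_{\rm eff}=W^2/\sum_iw_i^2$. The SATE is

$$
\tau=\frac1W\sum_i w_i(y_{i1}-y_{i0}).
$$

An estimator is any measurable function of the assignment and the observed outcomes. Probabilities in the theorems refer to the assignment alone.

**Condition 1.** For some $\kappa\in(0,1/2]$, $n_{bz}/n_b\ge\kappa$ for all $b$ and $z$.

This is Wang and Hansen's overlap condition. Throughout, $c$, $C$ and $C_0$ are positive constants depending only on $\kappa$, and $\asymp$ means equality up to such constants.

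For $H>0$ and $a\in[0,\infty)^B$, let $\mathcal Y(a,H)$ be the set of populations satisfying the next condition. Every finite population belongs to some such set.

**Condition 2.** There are levels $\alpha_{bz}$ and centers $\mu_0,\mu_1$ such that $|y_{iz}-\alpha_{bz}|\le H$ and $|\alpha_{bz}-\mu_z|\le a_b$ for all $b$, $z$ and $i\in b$.

Define $d_b=W^{-1}\sum_{i\in b}|w_i-\bar w_b|$. Call $(b,z)$ a *cell*, and let

$$
\mathcal J=\{(b,z):n_{bz}=1,\ d_b>0\}.
$$

Let $\mathcal S$ be the set of strata with a cell in $\mathcal J$. For $j=(b,z)\in\mathcal J$ write $d_j=d_b$ and $a_j=a_b$. Sums over $j$ run over $\mathcal J$. Three summaries of the design will be used:

$$
\Delta=\sum_jd_j,\qquad
\nu=\max\Big\{n_{\rm eff}^{-1/2},\Big(\sum_jd_j^2\Big)^{1/2}\Big\},\qquad
\Gamma=16+\Delta/\nu .
$$

A stratum in $\mathcal S$ has $n_b\le1/\kappa$. If it is a pair, it contributes two cells, and $Wd_b$ is the difference between its two sizes. Otherwise it contributes one cell, with $d_b\le2W_b/W$ and $W^2d_b^2\le n_b\sum_{i\in b}w_i^2$. Hence

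$$
\Delta\le2,\qquad n_{\rm eff}^{-1/2}\le\nu\le(\kappa n_{\rm eff})^{-1/2},\qquad \Gamma\le16+2\sqrt{n_{\rm eff}}.
\tag{2}
$$

## 3 Lower bounds for all estimators

For $x\in\mathbb R^{\mathcal J}$ and $t>0$, define

$$
N_t(x)=\Big\{\sum_j\min(d_j^2x_j^2,\ td_j)\Big\}^{1/2},\qquad
R(x,H)=\min\{v\ge H\nu:\ N_{Hv}(x)\le v\}.
\tag{3}
$$

Lemma 1(c) in the Supplementary Material, together with (2), shows that $R(a,H)$ has the order of (1). Counting a pair once rather than twice changes only the constant.

**Theorem 1.** *Assume Condition 1. For every $a$ and $H$, and every estimator $\hat\tau$, which may depend on $a$ and $H$, some population in $\mathcal Y(a,H)$ has*

$$
P\{|\hat\tau-\tau|\ge cR(a,H)\}\ge0.4 .
$$

*If every stratum in $\mathcal S$ is a pair, this population can be chosen with $|y_{i1}-y_{i0}|\le H$ for all $i$.*

The obstruction is easiest to see in a pair. Give the larger cluster the effect $h$ and the smaller cluster the effect $-h$. Their outcomes can be arranged so that both observed values equal $\alpha+h/2$ when the larger is treated, and $\alpha-h/2$ otherwise. The within-pair contrast is then always zero, although the pair contributes $d_bh$ to the SATE. The only trace of $h$ is a shift in the pair's level, which is itself unknown.

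**Remark 1.** In larger strata with a singleton cell, the construction uses treatment effects that vary between strata on the scale $a_b$. The last sentence of Theorem 1 is not claimed for them.

The next result locates the two standard estimators relative to this bound. In a paired trial, $\hat\tau_{\rm IKN}$ averages the treated-minus-control differences with weights $W_b/W$. The Hájek estimator $\hat\tau_{\rm HA}=\hat\rho_1-\hat\rho_0$ is the difference between the $w$-weighted means of the two arms.

**Proposition 1.** *Consider a paired trial.*

*(a) For every $a$ and $H$, the largest absolute bias of $\hat\tau_{\rm IKN}$ over $\mathcal Y(a,H)$ is $H\Delta$. With suprema taken over $\bigcup_a\mathcal Y(a,H)$,*

$$
H^2\Delta^2\le\inf_{\hat\tau}\sup E(\hat\tau-\tau)^2\le\sup E(\hat\tau_{\rm IKN}-\tau)^2\le H^2(\Delta^2+8/n_{\rm eff}).
$$

*(b) If $W_b\le W/2$ for all $b$, then $\sup_{\mathcal Y(a,H)}E(\hat\tau_{\rm HA}-\tau)^2\ge\sum_bd_b^2a_b^2$.*

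Thus, when pair levels are unrestricted and $\Delta^2n_{\rm eff}\to\infty$, the IKN estimator is asymptotically minimax, including the constant. Any improvement on its worst-case bias depends on restricting the levels. The two standard estimators correspond to the extreme choices of $\mathcal A$ in (1).

## 4 Design-based estimation at the minimax rate

### 4.1 A winsorized estimator

Let $\bar Y_{bz}$ be the unweighted mean of the observed outcomes in cell $(b,z)$. Let $\widehat{\rm cov}_{bz}$ be the sample covariance between weights and outcomes in that cell, with divisor $n_{bz}-1$, and set it to zero if $n_{bz}=1$. Begin with the stratum-averaging estimator

$$
\hat\tau_0=\frac1W\sum_{b}\sum_{z=0,1}(2z-1)\big\{W_b\bar Y_{bz}+(n_b-1)\widehat{\rm cov}_{bz}\big\}.
$$

The covariance term is a classical bias correction (compare Hartley and Ross, 1954). It is unavailable in singleton cells, and in a paired trial $\hat\tau_0=\hat\tau_{\rm IKN}$.

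For $j=(b,z)\in\mathcal J$, let $i(j)$ be the cluster assigned to that cell and $Y_j$ its outcome. Put

$$
\xi_j=(2z-1)\frac{n_b(w_{i(j)}-\bar w_b)}{Wd_b},\qquad
\psi_{j,t}(x)=\operatorname{sgn}(x)\min\big(d_j|x|,\sqrt{td_j}\big).
$$

Then $E\xi_j=0$ and $|\xi_j|\le n_b/2\le1/(2\kappa)$. Let $\mathcal M$ be the set of vectors in $\mathbb R^{\mathcal J}$ that are constant within each arm. For $m\in\mathcal M$, define

$$
T(m,t)=\hat\tau_0+\sum_j\xi_j\psi_{j,t}(Y_j-m_j).
$$

In a paired trial, $t=0$ gives the IKN estimator, while $t=\infty$ and $m_{(b,z)}=\hat\rho_z$ give the Hájek estimator. For intermediate $t$, the centered outcome is winsorized at $\sqrt{t/d_j}$, so strata with larger size imbalance are winsorized sooner.

We choose $m$ and $t$ by applying (3) to the observed outcomes $Y=(Y_j)$:

$$
\hat R_H=\min_{m\in\mathcal M}R(Y-m,H),\qquad \hat\tau_H=T(\hat m,H\hat R_H),
$$

where $\hat m$ is a minimizer. One exists because $\min_mN_t(Y-m)^2$ is a minimum, over the finitely many choices of winsorized cells, of a least-squares criterion plus a linear function of $t$.

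**Theorem 2.** *Assume Condition 1. For every $a$ and $H$, and every population in $\mathcal Y(a,H)$,*

$$
\hat R_H\le3R(a,H)\ \text{ for every assignment},\qquad
E\Big\{\frac{\hat\tau_H-\tau}{\hat R_H}\Big\}^2\le C .
$$

Theorems 1 and 2 together give

$$
\inf_{\hat\tau}\sup_{\mathcal Y(a,H)}\{E(\hat\tau-\tau)^2\}^{1/2}\asymp R(a,H).
$$

Along any sequence of designs with a common $\kappa$, uniformly consistent estimation over $\mathcal Y(a,H)$ is therefore possible if and only if $R(a,H)\to0$. The estimator $\hat\tau_H$ does not use $a$. By Markov's inequality, $\hat\tau_H\pm\hat R_H\sqrt{C/\varepsilon}$ covers $\tau$ with probability at least $1-\varepsilon$ whenever the bound $H$ is correct.

### 4.2 Unknown within-stratum variation

The bound $H$ cannot be read off from within-stratum contrasts. In the example after Theorem 1 those contrasts vanish for every $h$.

Fix $\varepsilon\in(0,1)$ and set

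$$
\ell=\sqrt{\log\log\Gamma},\qquad \lambda=C_0(\ell+\varepsilon^{-1/2}),\qquad
\mathcal C_H=[\hat\tau_H-\lambda\hat R_H,\ \hat\tau_H+\lambda\hat R_H].
$$

For $k\in\mathbb Z$, let $\mathcal I_k=\bigcap_{k'\ge k}\mathcal C_{2^{k'}}$. These compact intervals are nested. Define $\hat\tau_{\rm ad}$ as the midpoint of the intersection of all nonempty $\mathcal I_k$, or as $\hat\tau_0$ if all are empty. This estimator uses neither $a$ nor $H$.

**Theorem 3.** *Assume Condition 1.*

*(a) If $C_0$ is large enough, then for every $a$ and $H$, and every population in $\mathcal Y(a,H)$,*

$$
P\{|\hat\tau_{\rm ad}-\tau|\le12\lambda R(a,H)\}\ge1-\varepsilon .
$$

*(b) For every design there is a vector $a$ with the following property. For every estimator, which may depend on $a$, there are an $H>0$ and a population in $\mathcal Y(a,H)$ with*

$$
P\{|\hat\tau-\tau|\ge c\,\ell R(a,H)\}\ge0.4 .
$$

For each fixed $\varepsilon<0.4$, the price of not knowing $H$ thus has order $\sqrt{\log\log\Gamma}$ in every design. Knowing $a$ would not reduce its worst-case value. The factor arises because heterogeneity can be hidden in any of several groups of strata whose levels have very different spreads, and an estimator must guard against all of them.

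Theorem 3(a) has no counterpart in mean squared error.

**Proposition 2.** *Under Condition 1,*

$$
\inf_{\hat\tau}\ \sup_{a,H}\ \sup_{\mathcal Y(a,H)}\frac{\{E(\hat\tau-\tau)^2\}^{1/2}}{R(a,H)}\asymp\Gamma ,
$$

*where the infimum is over estimators that use neither $a$ nor $H$. The estimator $\hat\tau_0$ attains this order.*

## 5 Examples

### 5.1 Pairs versus larger strata

Take $B$ pairs, each with sizes 3 and 1, so that $\Delta=1$ and $\nu\asymp B^{-1/2}$. If all $a_b=A$, then

$$
R\asymp HB^{-1/2}+\min(AB^{-1/2},H).
$$

Every estimator pays for the spread between pairs. For fixed $H$, none is uniformly consistent if $A\ge\sqrt B$.

By contrast, if each stratum has at least two clusters in each arm, then $\mathcal J$ is empty and $R=Hn_{\rm eff}^{-1/2}$ for every $a$. The strata whose levels can matter are thus among those in which the usual within-arm variances cannot be computed.

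### 5.2 A few outlying pairs

In the same paired design, let $H=1$. Let $a_b=1$ except in $\lfloor\sqrt B\rfloor$ pairs, where $a_b=B$. Omitting those pairs from $\mathcal A$ in (1) gives $R\asymp B^{-1/2}$, which $\hat\tau_H$ attains without being told which pairs they are. By Proposition 1, the IKN estimator has worst-case bias 1, and the worst-case mean squared error of the Hájek estimator diverges.

### 5.3 Bounded outcomes and skewed cluster sizes

Let pair $b$ have weights $3b^{-3/4}$ and $b^{-3/4}$. Take $a_b=1$ and $H=B^{-1/4}$, which describes bounded outcomes and close matches. Then $d_b\asymp B^{-1/4}b^{-3/4}$, $\nu\asymp B^{-1/4}$ and $\Delta=1$. By Proposition 1, both standard estimators have worst-case root mean squared error at least of order $B^{-1/4}$.

For $B^{-3/4}\le v\le1$,

$$
N_{Hv}(a)^2\asymp B^{-1/2}\sum_{b\le B}\min(b^{-3/2},\,vb^{-3/4})\asymp B^{-1/2}v^{2/3}.
$$

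Equating this to $v^2$ gives $R\asymp B^{-3/8}$. The estimator $\hat\tau_H$ attains this faster rate. Without knowing $H$, $\hat\tau_{\rm ad}$ attains it in probability up to a factor of order $\sqrt{\log\log B}$.

## 6 Discussion

Under overlap, the conflict between the bias of stratum averaging and the variance of the Hájek estimator is a feature of designs with unequal sizes and singleton cells. Formula (1) gives its size. The best compromise may pool some strata and leave others alone, and that division can be learned from the data.

The results have limitations. Apart from Proposition 1(a), they give orders rather than sharp constants. We have not evaluated the constants needed for the confidence interval and for $\hat\tau_{\rm ad}$, although $\hat\tau_H$ needs none. The bound $H$ is uniform over clusters and is conservative when a few strata are badly matched. Further structure in the levels, such as known dependence on covariates, may permit smaller errors than $\mathcal Y(a,H)$ allows. Finally, the stratification and the randomization are taken as given.

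## Supplementary Material: Proofs

### S1 Properties of the rate

**Lemma 1.** *Let $H>0$.*

*(a) $R(x,H)$ is nondecreasing in each $|x_j|$, and $H\nu\le R(x,H)\le H\max(\nu,\Delta)\le2H$. For $s\ge1$, $R(x,sH)\le sR(x,H)$.*

*(b) If $\max_j|x_j-x_j'|\le H$, then $N_t(x')\le N_t(x)+H\nu$ for all $t$, and $R(x',H)\le3R(x,H)$.*

*(c) We have*

$$
R(x,H)\le H\nu+\min_{\mathcal A\subseteq\mathcal J}\Big\{\Big(\sum_{j\in\mathcal A}d_j^2x_j^2\Big)^{1/2}+H\sum_{j\notin\mathcal A}d_j\Big\}\le3R(x,H).
$$

*Proof.* The function $N_t(x)$ is continuous in $t$, nondecreasing in each $|x_j|$, and satisfies $N_t(x)^2\le t\Delta$ and $N_{st}(x)\le\sqrt s\,N_t(x)$ for $s\ge1$. Write $R=R(x,H)$. The value $v=H\max(\nu,\Delta)$ is feasible in (3). The value $v=sR$ is feasible when $H$ is replaced by $sH$. This gives (a).

The map $u\mapsto\min(|u|,r)$ is subadditive for each $r\ge0$. Minkowski's inequality therefore gives $N_t(x')\le N_t(x)+N_t(x'-x)\le N_t(x)+H\nu$. Consequently $N_{3HR}(x')\le\sqrt3R+R\le3R$, proving (b).

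For (c), fix $\mathcal A$ and let $v$ be $H\nu$ plus the expression in braces. Then

$$
N_{Hv}(x)^2\le\sum_{j\in\mathcal A}d_j^2x_j^2+Hv\sum_{j\notin\mathcal A}d_j\le v^2,
$$

so $R\le v$. Conversely, for $\mathcal A=\{j:d_jx_j^2\le HR\}$,

$$
\sum_{j\in\mathcal A}d_j^2x_j^2+HR\sum_{j\notin\mathcal A}d_j=N_{HR}(x)^2\le R^2 .
$$

Each of the three terms in (c) is then at most $R$. ∎

### S2 Theorem 1

#### S2.1 A family of random populations

Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $f(x)=0$ elsewhere. This is the usual least-informative density on an interval (Bickel, 1981). The function $\sqrt f$ is $\pi/2$-Lipschitz and $\int\{(\sqrt f)'\}^2=\pi^2/4$, so

$$
\int\big\{\sqrt{f(x-\sigma)}-\sqrt{f(x)}\big\}^2dx\le\pi^2\sigma^2/4 .
\tag{4}
$$

We use two standard facts. The total variation distance between product densities $\prod p_k$ and $\prod q_k$ is at most $\{\sum_k\int(\sqrt{p_k}-\sqrt{q_k})^2\}^{1/2}$. If two laws are within total variation distance $\delta$ and the target equals $g$ under one and $-g$ under the other, every estimator errs by at least $|g|$ with average probability at least $(1-\delta)/2$.

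For $b\in\mathcal S$, choose an arm $z_b$ with $n_{bz_b}=1$, taking $z_b=1$ in a pair. Let $I_b$ be the cluster assigned to that arm. For $i\in b$, put $g_i=\operatorname{sgn}(w_i-\bar w_b)$, let $\bar g_b$ be the stratum mean of the $g_i$, and set $s_i=(2z_b-1)(g_i-\bar g_b)/2$. Then

$$
|s_i|\le1,\qquad\sum_{i\in b}s_i=0,\qquad(2z_b-1)\sum_{i\in b}w_is_i=Wd_b/2 .
$$

In a pair, $s_i=\pm1/2$.

Given $a$ and $h=(h_b)_{b\in\mathcal S}$, draw independent $\zeta_b$ from $f$. For $i\in b\in\mathcal S$, set

$$
y_{iz_b}=a_b\zeta_b+h_bs_i,\qquad
y_{i,1-z_b}=\begin{cases}a_b\zeta_b-h_bs_i,&n_b=2,\\0,&n_b>2.\end{cases}
\tag{5}
$$

Set all outcomes outside $\mathcal S$ to zero. The population lies in $\mathcal Y(a,H)$ if $|h_bs_i|\le H$ throughout.

The data are equivalent to the assignment and the variables $M_b=a_b\zeta_b+h_bs_{I_b}$. In a pair, both observed outcomes equal $M_b$. Substituting (5) into the SATE gives $\tau=L+G(h)$, where

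$$
L=\frac1W\sum_{b\in\mathcal S:\,n_b>2}(2z_b-1)W_bM_b,\qquad
G(h)=\frac12\sum_jd_jh_j-\frac1W\sum_{b\in\mathcal S:\,n_b>2}(2z_b-1)W_bh_bs_{I_b}.
$$

Here $h_j=h_b$ for $j=(b,z)$. The quantity $L$ is a statistic. The quantity $G(h)$ is linear in $h$ and is random only through the assignment. Since $W_b^2\le\kappa^{-1}\sum_{i\in b}w_i^2$ for $b\in\mathcal S$,

$$
EG(h)=\frac12\sum_jd_jh_j,\qquad\operatorname{var}G(h)\le\frac{\nu^2}{\kappa}\max_bh_b^2 .
\tag{6}
$$

A lower bound on an error probability averaged over random populations holds for at least one of those populations.

#### S2.2 The proof of Theorem 1

Write $R=R(a,H)$ and $\gamma=1/32$. Let $\omega=\pm1$ index two hypotheses.

*Case 1: $R\le13H\nu/\sqrt\kappa$.* Draw an independent $\zeta_i\sim f$ for each cluster, and put

$$
y_{iz}=H\zeta_i/2+z\omega\gamma Hw_i/\|w\|_2 .
$$

These populations lie in $\mathcal Y(a,H)$ with all levels zero, and $\tau=\omega\gamma Hn_{\rm eff}^{-1/2}$. Given the assignment, the two hypotheses shift a treated outcome by $4\gamma w_i/\|w\|_2$ in units of $H/2$. By (4), their total variation distance is at most $2\pi\gamma<0.2$. With average probability at least $0.4$, the error is therefore at least

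$$
\gamma Hn_{\rm eff}^{-1/2}\ge\gamma\sqrt\kappa H\nu\ge\gamma\kappa R/13 .
$$

*Case 2: $R>13H\nu/\sqrt\kappa$.* The constraint $v\ge H\nu$ in (3) is slack, so $N_{HR}(a)=R$. Put $\eta_b=\min(H,d_ba_b^2/R)$. Then

$$
\sum_jd_j\eta_j=R,\qquad
\sum_{b\in\mathcal S:\,a_b>0}\frac{\eta_b^2}{a_b^2}\le\sum_{b\in\mathcal S}\frac{d_b\eta_b}{R}\le1 .
$$

Use (5) with $h=\omega\gamma\eta$. Given any assignment, (4) bounds the total variation distance between the hypotheses by $\pi\gamma<0.1$.

By (6), $G(\gamma\eta)$ has mean $\gamma R/2$. By Chebyshev's inequality, it is below $\gamma R/4$ with probability at most $16H^2\nu^2/(\kappa R^2)<0.1$. Given any other assignment, $\hat\tau-L$ estimates $\omega G(\gamma\eta)$, and it errs by at least $\gamma R/4$ with average probability at least $0.45$. The overall probability is at least $0.9\times0.45>0.4$.

In Case 1 all effects are at most $\gamma H$ in absolute value. The same holds in Case 2 when $\mathcal S$ contains only pairs. ∎

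### S3 Proposition 1

Label the larger cluster of pair $b$ by $b1$, and write $\tau_{b1},\tau_{b2}$ for the two cluster effects.

(a) The expected within-pair difference is $(\tau_{b1}+\tau_{b2})/2$. The IKN bias is therefore $-\sum_bd_b(\tau_{b1}-\tau_{b2})/2$, as in Wang and Hansen (2024). Since $|\tau_{b1}-\tau_{b2}|\le4H$, its absolute value is at most $2H\sum_bd_b=H\Delta$. Equality holds in (5) with $h_b=2H$.

The two possible values of a within-pair difference are at most $4H$ apart. The variance is thus at most $4H^2\sum_b(W_b/W)^2\le8H^2/n_{\rm eff}$.

For the lower bound, use (5) with $h_b=2\omega H$ and $a_b=A$, so that $\tau=\omega H\Delta$. Let $\delta_A$ be the total variation distance between the two laws of the data. Because $\{(x-g)^2+(x+g)^2\}/2\ge g^2$, the average mean squared error is at least $H^2\Delta^2(1-\delta_A)$. By (4), $\delta_A\to0$ as $A\to\infty$.

(b) Take $y_{i1}=y_{i0}=\alpha_b$ for $i\in b$, so that $\tau=0$. Let $S_b=1$ if cluster $b1$ is treated and $S_b=-1$ otherwise. Put

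$$
\bar\alpha=\sum_b\frac{W_b}{W}\alpha_b,\qquad Q=\sum_bd_bS_b,\qquad D=\sum_bd_bS_b(\alpha_b-\bar\alpha).
$$

Then $|Q|<1$, $\hat\rho_1=\bar\alpha+D/(1+Q)$ and $\hat\rho_0=\bar\alpha-D/(1-Q)$. Hence $\hat\tau_{\rm HA}=2D/(1-Q^2)$, and

$$
E\hat\tau_{\rm HA}^2\ge4\sum_bd_b^2(\alpha_b-\bar\alpha)^2 .
$$

Averaging over independent fair signs in $\alpha_b=\pm a_b$, the mean of $(\alpha_b-\bar\alpha)^2$ is at least $(1-W_b/W)^2a_b^2\ge a_b^2/4$. ∎

### S4 Theorem 2

Fix a population in $\mathcal Y(a,H)$ and levels satisfying Condition 2. Write $e_{iz}=y_{iz}-\alpha_{bz}$, $\alpha=(\alpha_j)_{j\in\mathcal J}$ and $e_j=Y_j-\alpha_j$. Define

$$
U=\hat\tau_0+\sum_j\xi_jd_je_j-\tau,\qquad
X(m,t)=\sum_j\xi_j\psi_{j,t}(\alpha_j-m_j).
$$

#### S4.1 The error when levels are known

**Lemma 2.** *$EU=0$ and $EU^2\le100H^2\nu^2/\kappa$.*

*Proof.* The levels cancel, leaving

$$
U=\frac1W\sum_{b,z}(2z-1)\Big(U_{bz}-\sum_{i\in b}w_ie_{iz}\Big),
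$$

with $U_{bz}$ as follows. Write $\|w\|_b^2=\sum_{i\in b}w_i^2$.

If $n_{bz}=1$, then $U_{bz}=n_bw_ie_{iz}$ evaluated at the assigned cluster. It is unbiased for $\sum_{i\in b}w_ie_{iz}$, and its second moment is at most $n_bH^2\|w\|_b^2\le H^2\|w\|_b^2/\kappa$.

If $n_{bz}\ge2$, put $w_i'=w_i-\bar w_b$ and let bars denote sample means in the cell. Then

$$
U_{bz}=W_b\bar e+\frac{(n_b-1)n_{bz}}{n_{bz}-1}\big(\overline{w'e}-\overline{w'}\,\bar e\big).
$$

This is again unbiased, because a sample covariance is unbiased for the stratum covariance with divisor $n_b-1$. The mean of a simple random sample of $n_{bz}$ values $x_i$ has variance at most $\sum_{i\in b}x_i^2/(n_bn_{bz})$. So $W_b\bar e$ has standard deviation at most $H\|w\|_b/\sqrt\kappa$. Since $E\overline{w'}=0$ and $|\bar e|\le H$, each of the two terms in parentheses has standard deviation at most $H\|w\|_b/\sqrt{n_bn_{bz}}$. Their multiplier is at most $2n_b$.

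In both cases $U_{bz}$ has standard deviation at most $5H\|w\|_b/\sqrt\kappa$. Add standard deviations over the two arms, and then variances over the independent strata. ∎

#### S4.2 A bound uniform in the center and the threshold

For $q>0$, let

$$
V_q=\sup\big\{|X(m,t)|/\sqrt{tq}:\ m\in\mathcal M,\ t>0,\ N_t(\alpha-m)^2\le tq\big\}.
$$

**Lemma 3.** *For all $q>0$ and $x\ge0$, $P\{V_q>C(1+x)\}\le2e^{-x^2}$.*

The proof uses the following entropy bound (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). Let $\mathcal F$ be a VC-subgraph class of functions on a finite set, containing zero, with $|\phi_j|\le F_j$ for all $\phi\in\mathcal F$. For independent fair signs $\varsigma_j$,

$$
E\sup_{\phi\in\mathcal F}\Big|\sum_j\varsigma_j\phi_j\Big|\le C'\|F\|_2,
$$

where $C'$ depends only on the VC index.

*Proof.* It suffices to bound the contribution of each arm separately, with tail probability $e^{-x^2}$. Restrict $j$ to one arm, so that the $\xi_j$ are independent. Let $\chi$ denote clipping to $[-1,1]$. For $\beta\in\mathbb R^2$, put

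$$
\phi_j(\beta)=\sqrt{d_j/q}\ \chi\big\{\sqrt{d_j}(\beta_1\alpha_j+\beta_2)\big\}.
$$

If $m$ takes the value $\mu$ in this arm, then $\psi_{j,t}(\alpha_j-\mu)/\sqrt{tq}=\phi_j(\beta)$ at $\beta=(1,-\mu)/\sqrt t$. The constraint in $V_q$ implies $\|\phi(\beta)\|_2\le1$. By monotone convergence, it is enough to bound the supremum of $|\sum_j\xi_j\phi_j(\beta)|$ over

$$
\Theta=\{\beta:\|\phi(\beta)\|_2\le1,\ \|\beta\|_2\le r\},
$$

with constants independent of $r$.

The set $\Theta$ is compact and contains a neighborhood of zero. Choose $\beta',\beta''\in\Theta$ maximizing $|\det(\beta',\beta'')|$. By Cramer's rule, every $\beta\in\Theta$ is a linear combination of $\beta'$ and $\beta''$ with coefficients in $[-1,1]$. Subadditivity of $|\chi|$ gives

$$
|\phi_j(\beta)|\le F_j:=|\phi_j(\beta')|+|\phi_j(\beta'')|,\qquad\|F\|_2\le2 .
$$

For fixed $\xi$, $j$ and $u$, the statement $u<\xi_j\phi_j(\beta)$ either does not depend on $\beta$ or is an affine inequality in $\beta$. Any $k$ such inequalities produce $O(k^2)$ patterns. The class $\{(\xi_j\phi_j(\beta))_j:\beta\in\Theta\}$ is therefore VC-subgraph with index bounded by an absolute constant. Symmetrization and the entropy bound, applied conditionally on $\xi$, show that the expected supremum is at most $C$.

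Changing one $\xi_j$ changes the supremum by at most $F_j/\kappa$. By the bounded differences inequality (McDiarmid, 1989), the supremum exceeds its mean by $u$ with probability at most $\exp(-\kappa^2u^2/2)$. ∎

#### S4.3 A bound for each assignment

**Lemma 4.** *Let $H'\ge H$ and $v=\hat R_{H'}$. For every assignment and every $q\in[4v/H',36v/H']$,*

$$
|\hat\tau_{H'}-\tau|\le|U|+\Big(6V_q+\frac5{2\kappa}\Big)v .
$$

*Proof.* Put $t=H'v$, and let $m$ be the center used by $\hat\tau_{H'}$. Then $N_t(Y-m)\le v$. By Lemma 1(b), $N_t(\alpha-m)\le v+H\nu\le2v$. We have the identity

$$
\hat\tau_{H'}-\tau=U+X(m,t)+\sum_j\xi_j\big\{\psi_{j,t}(Y_j-m_j)-\psi_{j,t}(\alpha_j-m_j)-d_je_j\big\}.
$$

The term in braces is zero if neither argument is winsorized. Otherwise its absolute value is at most $d_jH$, because $\psi_{j,t}$ has slopes in $[0,d_j]$. A winsorized cell contributes $td_j$ to the corresponding $N_t^2$. The sum of $d_j$ over cells with either argument winsorized is thus at most $(v^2+4v^2)/t=5v/H'$. The last sum in the identity is therefore at most $5v/(2\kappa)$ in absolute value.

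Finally, $N_t(\alpha-m)^2\le4v^2\le tq$ and $\sqrt{tq}\le6v$. Hence $|X(m,t)|\le6V_qv$. ∎

#### S4.4 The proof of Theorem 2

Let $R^*=\min_{m\in\mathcal M}R(\alpha-m,H)$. This number is not random, and $R^*\le R(a,H)$ by Lemma 1(a). Since $|Y_j-\alpha_j|\le H$, Lemma 1(b) gives

$$
R^*/3\le\hat R_H\le3R^*
$$

for every assignment. This proves the first claim. It also shows that the single nonrandom value $q=12R^*/H$ is always permitted in Lemma 4 with $H'=H$. As $\hat R_H\ge H\nu$,

$$
\frac{|\hat\tau_H-\tau|}{\hat R_H}\le\frac{|U|}{H\nu}+6V_q+\frac5{2\kappa}.
$$

Lemmas 2 and 3 bound the second moment of the right side. ∎

### S5 Theorem 3

#### S5.1 The upper bound

Consider the grid $q_k=4\nu2^k$ for $0\le k\le\lceil\log_2\max(1,\Delta/\nu)\rceil$. It has at most $3\log\Gamma=3e^{\ell^2}$ points. By Lemma 1(a), $\hat R_{H'}/H'$ always lies in $[\nu,\max(\nu,\Delta)]$. For every $H'\ge H$, some grid point is therefore permitted in Lemma 4.

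Apply Lemma 3 with $x=\ell+\sqrt{\log(12/\varepsilon)}$ and take a union bound over the grid. Apply Chebyshev's inequality to $U$. With probability at least $1-\varepsilon$,

$$
\max_kV_{q_k}\le C(\ell+\varepsilon^{-1/2})
\qquad\text{and}\qquad
|U|\le CH\nu\varepsilon^{-1/2}.
$$

On this event, if $C_0$ is large enough, Lemma 4 gives $\tau\in\mathcal C_{H'}$ for all $H'\ge H$.

Take $k=\lceil\log_2H\rceil$. Then $\tau\in\mathcal I_k$, so $\mathcal I_k$ is nonempty and contains $\hat\tau_{\rm ad}$. By Theorem 2 and Lemma 1(a),

$$
|\hat\tau_{\rm ad}-\tau|\le2\lambda\hat R_{2^k}\le6\lambda R(a,2^k)\le12\lambda R(a,H).\qquad∎
$$

#### S5.2 The lower bound

If $\Gamma$ is below a constant depending on $\kappa$, then $\ell\le C$ and Theorem 1 applies. We may therefore take $\Gamma$ large. All $o(1)$ terms below are uniform over designs with the given $\kappa$ as $\Gamma\to\infty$. Set

$$
K=\lfloor\sqrt{\log\Gamma}\rfloor,\qquad\theta^2=(\log K)/30 .
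$$

Then $K^K\le\sqrt\Gamma$, and for large $\Gamma$ we have $K\ge3$ and $\theta\ge\ell/8$.

*Step 1: groups of strata.* Give stratum $b\in\mathcal S$ the mass $\sum_{j\in b}d_j$, summing over its cells in $\mathcal J$. The masses total $\Delta$, and each is at most $2\nu\le\Delta K^{-K}$. Adding strata one at a time produces disjoint groups $\mathcal S_1,\dots,\mathcal S_K$ with masses

$$
p_k\in[\Delta K^{-k},\,2\Delta K^{-k}].
$$

There is enough mass because $2\sum_kK^{-k}\le1$. These groups satisfy

$$
\nu/p_k\le2\Gamma^{-1/2},\qquad\sum_{l>k}p_l\le\frac{2p_k}{K-1}.
\tag{7}
$$

Put $a_b=2^k(p_kd_b)^{-1/2}$ for $b\in\mathcal S_k$, and $a_b=0$ outside the groups. The cells of group $k$ then contribute $4^k$ to $\sum_jd_j^2a_j^2$.

*Step 2: hypotheses and their rates.* Use the populations (5). Hypothesis 0 has $h=0$ and bound $H_0=1$. For $1\le k\le K$, hypothesis $k$ has bound $H_k=\theta2^k/p_k$, with $h_b=H_k$ on $\mathcal S_k$ and $h_b=0$ elsewhere.

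Lemma 1(a) gives $R(a,H_0)\le2$. For $k\ge1$, apply Lemma 1(c) with $\mathcal A$ omitting the groups after $k$. By (7),

$$
R(a,H_k)\le2^k\Big\{2\theta\Gamma^{-1/2}+\frac2{\sqrt3}+\frac{2\theta}{K-1}\Big\}\le2^{k+1}.
\tag{8}
$$

Under hypothesis $k\ge1$, (6) and (7) show that $G(h)$ has mean $\theta2^{k-1}$ and standard deviation $o(\theta2^k)$. Hence, uniformly in $k$,

$$
P\{G(h)\ge3\theta2^k/8\}=1-o(1).
\tag{9}
$$

*Step 3: the hypotheses cannot be distinguished.* Condition on the assignment. Under hypothesis 0, the variables $M_b/a_b$ in the groups are independent with density $f$. Hypothesis $k$ shifts those in group $k$ by

$$
\sigma_b=\theta s_{I_b}\sqrt{d_b/p_k}.
$$

These shifts satisfy $\sum_{b\in\mathcal S_k}\sigma_b^2\le\theta^2$ and $|\sigma_b|\le2\theta\Gamma^{-1/4}$.

A shift moves the support of $f$, so we truncate the likelihood ratios. Write $f_\sigma=f(\cdot-\sigma)$ and $\tilde f_\sigma=\min(f_\sigma,2f)$. We claim that

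$$
\int\tilde f_\sigma\ge1-432|\sigma|^3,\qquad\int_{\{f>0\}}\frac{\tilde f_\sigma^2}{f}\le1+15\sigma^2 .
\tag{10}
$$

Where $f_\sigma>2f$, the Lipschitz bound gives $(1-2^{-1/2})\sqrt{f_\sigma}\le\pi|\sigma|/2$, so $\sqrt{f_\sigma}\le6|\sigma|$. Since $\cos(\pi x/2)\ge1-|x|$ on $[-1,1]$, this set has length at most $12|\sigma|$. That proves the first inequality.

For the second, the integral is at most $1+\int_{\{f>0\}}(\tilde f_\sigma-f)^2/f$. Also

$$
\frac{(\tilde f_\sigma-f)^2}{f}\le(1+\sqrt2)^2\big(\sqrt{f_\sigma}-\sqrt f\big)^2 .
$$

Now apply (4).

Define

$$
\Lambda_k=\prod_{b\in\mathcal S_k}\frac{\tilde f_{\sigma_b}(M_b/a_b)}{f(M_b/a_b)}.
$$

Under hypothesis 0, the $\Lambda_k$ are conditionally independent. By (10), their conditional moments satisfy

$$
1\ge E_0\Lambda_k\ge1-864\,\theta^3\Gamma^{-1/4}=1-o(1),\qquad E_0\Lambda_k^2\le e^{15\theta^2}=\sqrt K .
$$

Their average $\bar\Lambda$ has conditional variance at most $K^{-1/2}$, so $E_0|\bar\Lambda-1|=o(1)$, uniformly over assignments. Since $\tilde f_\sigma\le f_\sigma$, averaging over assignments gives, for every event $\mathcal E$ determined by the data,

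$$
\frac1K\sum_{k=1}^KP_k(\mathcal E)\ge E_0(\bar\Lambda\mathbf 1_{\mathcal E})\ge P_0(\mathcal E)-o(1).
\tag{11}
$$

*Step 4: conclusion.* Take $\mathcal E=\{\hat\tau-L\le\theta/4\}$. Under hypothesis 0, $\tau=L$. If $P_0(\mathcal E)\le1/2$, then with probability at least $1/2$ the error exceeds $\theta/4\ge\theta R(a,H_0)/8$.

Otherwise, (9) and (11) provide a $k\ge1$ for which both $\mathcal E$ and $G(h)\ge3\theta2^k/8$ hold with probability at least $1/2-o(1)\ge0.4$. On that event, by (8),

$$
\tau-\hat\tau\ge\frac{3\theta2^k}{8}-\frac\theta4\ge\frac{\theta2^k}{4}\ge\frac{\theta}{8}R(a,H_k).
$$

Since $\theta\ge\ell/8$, the result follows. ∎

### S6 Proposition 2

We have $\hat\tau_0-\tau=U-\sum_j\xi_jd_je_j$. By Lemma 2, the root mean squared error of $\hat\tau_0$ is at most

$$
10H\nu/\sqrt\kappa+H\Delta/(2\kappa)\le C\,\Gamma R(a,H).
$$

For the lower bound, Theorem 1 shows that the supremum is at least $c$ for every estimator. It remains to show that it is at least $\Delta/(2\nu)$. We may assume it is finite.

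A population whose potential outcomes depend only on the cell lies in $\mathcal Y(a,H)$ for some fixed $a$ and every $H>0$. Since $R(a,H)\le2H$, letting $H\to0$ shows that $\hat\tau=\tau$ for every such population and every assignment.

Now use (5) with $a=0$ and $h_b=H$. For each assignment, the observed data could also have come from a population that is constant within cells and has SATE $L$. Hence $\hat\tau=L$. By (6), the root mean squared error is at least $EG(h)=H\Delta/2$, whereas $R(0,H)=H\nu$. ∎
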